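# Short Proofs for Symmetric Storage Allocations

Claude

*Autonomous unpublished manuscript*

*Abstract*—A file of unit size is coded onto $n$ nodes under a storage budget $T$. Each node responds independently with probability $p$, and the file is recovered if the responding nodes hold at least one unit of data. Leong, Dimakis, and Ho bounded the recovery probability lost by dividing the budget equally among all nodes instead of optimally. They deduced that the loss tends to zero as $n\to\infty$ for fixed $p$ and $T$ with $pT>1$. We obtain exactly their bound in one chain of inequalities, by applying Markov's inequality on the event that the equal division fails. The proof needs no auxiliary lemma, no counting of subsets, and no binomial identity. We also shorten the proofs of their two theorems on the best *symmetric* allocation, which cover the ranges $T\ge\lceil 4/(3p)\rceil$ and $T\le\lfloor 1/p\rfloor$.

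## I. INTRODUCTION

Suppose that a file of unit size is kept on $n$ unreliable nodes. Node $i$ receives an amount $x_i\ge0$ of coded data, and these amounts may add up to at most $T$. A data collector later reaches each node independently with probability $p$. With a suitable erasure code, it can decode precisely when it has gathered at least one unit of data. Writing $Y_i$ for the indicator that node $i$ is reached, we therefore wish to choose the $x_i$ to maximize

$$\mathbb P[W\ge1],\qquad\text{where } W\triangleq\sum_{i=1}^n x_iY_i .$$

The obvious choice is *maximal spreading*, which sets every $x_i$ to $T/n$. It need not be optimal, and for some parameters no optimal allocation has all its nonzero entries equal [1]. Nevertheless, the main theorem of Leong, Dimakis, and Ho [1] gives an explicit bound on the loss incurred by maximal spreading. For fixed $p$ and $T$ with $pT>1$, the bound vanishes as $n$ grows.

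**Our Contribution:** We give a simpler proof of this theorem, including its bound for finite $n$. The proof in [1] goes through a lemma bounding the optimal recovery probability. It conditions on the number $r$ of nodes reached, and for each $r$ bounds the number of successful $r$-subsets by double counting. It then subtracts the recovery probability of maximal spreading and rearranges the remaining binomial sum.

We compare the two allocations directly. A competitor can gain only when maximal spreading fails, so its gain is at most the expected amount of data it delivers on that event. This expectation is linear in the allocation, and the coefficient of each $x_i$ can be read off at once. The argument is display (1) below.

Independently of this, we shorten the proofs of the other two theorems of [1], which optimize over symmetric allocations only. For $T\le\lfloor1/p\rfloor$, a reduction to $p=1/\lceil T\rceil$ replaces two lemmas and an extension argument. For $T\ge\lceil4/(3p)\rceil$ the saving is smaller: we keep the comparison made in [1] and replace its calculus with one factorization. All three statements are due to [1]. Only the proofs are at issue here.

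**Related Work:** The journal version [2] of [1] obtains the main theorem from the same lemma, and we know of no other proof of the finite-$n$ bound. The idea of using a first moment is already present in these papers. They apply Markov's inequality to $W$ to get $\mathbb P[W\ge1]\le pT$, and their double counting amounts to Markov's inequality for each fixed $r$. Andriyanova and Olmos [3] also apply that inequality for each number of accessed nodes, in an approximate model. Our observation is that a single application, on the right event, makes the decomposition by $r$ and the subsequent resummation unnecessary.

Ntranos, Caire, and Dimakis [4] derive the asymptotic statement from Hoeffding's inequality, even for unequal access probabilities. They bound the whole failure probability of maximal spreading. That probability exceeds the bound of [1], so this route does not give the full theorem.

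The symmetric problem is related to the Newton–Pepys dice problem. Chaundy and Bullard [5] showed that, for an integer $c\ge2$, the chance of at least $k$ successes in $kc$ trials of probability $1/c$ decreases with $k$. This is essentially the case $T=1/p=c$ of Theorem 3. Fokkink, Papavassiliou, and Pelekis [6] give more general conditions under which adding an independent summand lowers the tail probability at an integer mean. Our proof of Theorem 3 contains a comparison of this kind, which we prove directly.

Section II states the three theorems, and Section III proves them.

## II. PROBLEM DEFINITION AND MAIN RESULTS

Our notation and standing assumptions follow [1]:

- $n\ge2$ is the number of nodes;
- $p\in(0,1)$ is the access probability;
- $T\in[1,n]$ is the budget, which need not be an integer;
- $Y_1,\dots,Y_n$ are independent Bernoulli$(p)$ variables;
- $\mathcal B(m,p)$ is a binomial variable with parameters $m$ and $p$.

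An *allocation* consists of numbers $x_1,\dots,x_n\ge0$ with $\sum_i x_i\le T$. It is *optimal* if no allocation has a larger *recovery probability* $\mathbb P[W\ge1]$. For $m\in\{1,\dots,n\}$, the *symmetric* allocation $\bar{\mathbf x}(n,T,m)$ puts $T/m$ on each of $m$ nodes and leaves the others empty. The main theorem concerns $m=n$.

**Theorem 1** ([1, Theorem 1])**.** *The recovery probability of an optimal allocation exceeds that of $\bar{\mathbf x}(n,T,n)$ by at most*

$$pT\;\mathbb P\left[\mathcal B(n-1,p)\le\left\lceil\frac nT\right\rceil-2\right].$$

*For fixed $p$ and $T$ with $T>1/p$, this bound, and hence the gap, tends to zero as $n\to\infty$.*

The remaining theorems compare symmetric allocations with one another. A large budget should be spread over all or nearly all nodes, and a small one over only $\lfloor T\rfloor$ nodes.

**Theorem 2** ([1, Theorem 2])**.** *Let $T\ge\lceil\frac4{3p}\rceil$. Then the recovery probability of $\bar{\mathbf x}(n,T,m)$ attains its maximum over $m$ at $m=\lfloor\lfloor\frac nT\rfloor T\rfloor$ or at $m=n$. These values coincide if $n/T$ is an integer.*

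**Theorem 3** ([1, Theorem 3])**.** *Let $T\le\lfloor\frac1p\rfloor$. Then the recovery probability of $\bar{\mathbf x}(n,T,m)$ attains its maximum over $m$ at $m=\lfloor T\rfloor$.*

## III. ANALYSIS

*Proof of Theorem 1:* Let $k=\lceil n/T\rceil$. Maximal spreading fails exactly on the event $F=\{Y_1+\dots+Y_n\le k-1\}$. For any allocation,

$$
\begin{aligned}
\mathbb P[W\ge1]-\mathbb P[F^c]
&\le\mathbb P[W\ge1,\,F]\le\mathbb E[W\mathbf 1_F]\\
&=\sum_{i=1}^n x_i\,\mathbb P[Y_i=1,\,F]\le pT\;\mathbb P[\mathcal B(n-1,p)\le k-2].
\end{aligned}\tag{1}
$$

The last step holds because $\{Y_i=1\}\cap F$ is the event that node $i$ and at most $k-2$ of the other $n-1$ nodes are reached. Finally, $k-2<n/T-1\le(n-1)/T$. So if $1/T<p$, the last probability in (1) tends to zero by the weak law of large numbers. ∎

This completes the proof of the main theorem. Only the last step of (1) uses the distribution of the $Y_i$. Thus the loss from maximal spreading is at most $T\max_i\mathbb P[Y_i=1,\,F]$ even when accesses are dependent or have unequal probabilities.

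We turn to Theorems 2 and 3, starting from the same elementary observations as [1]. Put $Q(m,k)\triangleq\mathbb P[\mathcal B(m,p)\ge k]$ for all positive integers $m$ and $k$. This is nondecreasing in $m$ and nonincreasing in $k$. The recovery probability $P_{\mathrm S}(m)$ of $\bar{\mathbf x}(n,T,m)$ satisfies

$$P_{\mathrm S}(m)=Q(m,k)\le Q(\lfloor kT\rfloor,k),\qquad\text{where }k=\lceil m/T\rceil. \tag{2}$$

We need to know the effect of adding $c$ trials while demanding one more success. Let $1\le k\le m$, and let $X\sim\mathcal B(m,p)$ and $Z\sim\mathcal B(c,p)$ be independent. Comparing the events $\{X+Z>k\}$ and $\{X\ge k\}$ gives

$$Q(m+c,k+1)-Q(m,k)=G-L, \tag{3}$$

where the gain and the loss are

$$
\begin{aligned}
G&=\mathbb P[X<k<X+Z]=\sum_{i=1}^k\mathbb P[X=k-i]\,\mathbb P[Z>i],\\
L&=\mathbb P[X=k]\,\mathbb P[Z=0].
\end{aligned}
$$

With $\rho\triangleq p/(1-p)$, we also have

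$$\frac{\mathbb P[X=j]}{\mathbb P[X=j-1]}=\frac{m+1-j}{j}\,\rho,\qquad 1\le j\le m. \tag{4}$$

*Proof of Theorem 2:* Take $c=\lfloor T\rfloor$. The hypothesis gives $c\ge2$ and $p\ge\frac4{3c}$. Hence $\rho\ge4u$, where $u\triangleq1/(3c-4)$. Keeping three terms of the upper tail of $Z$, with $\binom cj=0$ for $j>c$, we get

$$
\begin{aligned}
\frac{\mathbb P[Z>1]}{\mathbb P[Z=1]}
&\ge\frac1c\sum_{j=2}^4\binom cj(4u)^{j-1}\\
&=\tfrac23(1+u)+\tfrac8{27}(1+u)(1-2u)+\tfrac8{81}(1+u)(1-2u)(1-5u)\\
&=1+\tfrac1{81}(1-2u)(5-8u-40u^2)\;\ge\;1,
\end{aligned}
$$

since either $u=\frac12$ or $0<u\le\frac15$.

Now let $k\ge1$, and take $m=\lfloor kT\rfloor$ in (3). Then $m+1\le k(c+1)$, so the ratio (4) at $j=k$ is at most $c\rho=\mathbb P[Z=1]/\mathbb P[Z=0]$. Therefore

$$L\le\mathbb P[X=k-1]\,\mathbb P[Z=1]\le\mathbb P[X=k-1]\,\mathbb P[Z>1]\le G .$$

As $\lfloor kT\rfloor+c\le\lfloor(k+1)T\rfloor$, it follows that $Q(\lfloor kT\rfloor,k)$ is nondecreasing in $k$.

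Set $K=\lfloor n/T\rfloor$ and $M=\lfloor KT\rfloor$, and consider any $m\in\{1,\dots,n\}$. If $\lceil m/T\rceil\le K$, then (2) gives $P_{\mathrm S}(m)\le Q(M,K)\le P_{\mathrm S}(M)$, where the second inequality uses $\lceil M/T\rceil\le K$. Otherwise $\lceil m/T\rceil=\lceil n/T\rceil$, and so $P_{\mathrm S}(m)\le P_{\mathrm S}(n)$. If $n/T$ is an integer, then $M=n$. ∎

For small budgets we need the opposite comparison of $G$ and $L$. It is easiest when the added trials contain exactly one success on average, and the general case reduces to that one.

*Proof of Theorem 3:* If $T=1$, then $P_{\mathrm S}(m)=p^m$ is largest at $m=1$. Otherwise take $c=\lceil T\rceil\ge2$, so that the hypothesis gives $p\le1/c$. We claim that

$$Q(m+c,k+1)\le Q(m,k)\qquad\text{whenever }k\ge1\text{ and }m\ge kc-1. \tag{5}$$

Here $m\ge k$, so by (3) we must show that $G\le L$. An outcome of the $m+c$ trials with $s$ successes has probability $(1-p)^{m+c}\rho^s$. The outcomes counted by $L$ have $s=k$, and those counted by $G$ have $s>k$. Thus $G/L$ is nondecreasing in $p$, and it suffices to treat $p=1/c$.

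In that case $\mathbb E[Z]=1$ and $\rho=1/(c-1)$. Since $m+1\ge kc$, the ratios (4) are at least $1$ for all $j\le k$. Consequently

$$G\le\mathbb P[X=k]\sum_{i\ge1}\mathbb P[Z>i]=\mathbb P[X=k]\,\bigl(\mathbb E[Z]-\mathbb P[Z>0]\bigr)=L,$$

which proves (5).

The integers $m_k\triangleq\lfloor T\rfloor+(k-1)c$ satisfy both $m_k\ge kc-1$ and $m_k\ge\lfloor kT\rfloor$. For any $m\in\{1,\dots,n\}$ and $k=\lceil m/T\rceil$, inequalities (2) and (5) now give

$$P_{\mathrm S}(m)\le Q(m_k,k)\le\dots\le Q(m_1,1)=P_{\mathrm S}(\lfloor T\rfloor).\qquad∎$$
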